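# Robust Distributed Clustering with Arbitrary Redundant Data Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coded schemes for straggler-resilient clustering design the data assignment so that a non-negative combination of the surviving local datasets covers every point about once. We ask what can be done when the data is already in place and we know only that every point lies on $t+1$ of the $m$ machines. Each machine may summarize $L$ subsets of its data before the $t$ stragglers are known. Gradient codes need only $L=1$ here, but they subtract messages, which clustering summaries do not allow. We determine the price of non-negativity. To cover every point with weight between $1$ and $D$, where $D$ is bounded away from $1$, about $t/D$ summaries per machine are necessary and $(t/D)^{1+\varepsilon}\,\mathrm{polylog}\,m$ are sufficient. For fixed $1<D<2$, the optimal number is also $(t\log\log m)^{\Theta(1)}$. Both upper bounds improve on the $O(t^{4.3}\log m)$ that can be extracted from monotone formulas for threshold functions. The resulting $k$-median and $k$-means algorithms tolerate stragglers or Byzantines on every such assignment, without moving any data.**

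## I. Introduction

In distributed clustering, $m$ machines summarize their local points, and a fusion center (FC) clusters the summaries. If $t$ machines may fail to respond, every point must be stored at least $t+1$ times. Replication creates a second difficulty: some points survive on one machine and others on $t+1$, so the FC sees a distorted dataset.

Gandikota, Mazumdar and Rawat [2], and Bulusu, Gandikota, Mazumdar, Rawat and Varshney [1], remove the distortion by designing the assignment matrix. They require any $m-t$ of its rows to have a non-negative combination with all entries in $[1,1+\delta]$. Under this condition the machines can run any clustering or coreset routine as a black box.

**Clustering with a Given Assignment:** The analyst often does not choose the assignment. A storage system has already placed the copies, perhaps at random, and moving them costs more than clustering them. The matrix then has no reason to satisfy the condition of [1].

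**Clustering with Several Summaries:** A machine can still *split* its row of the matrix. It selects $L$ subsets of its points, which we call pieces, and summarizes each one. This uses no additional replication. We study the following question.

*How many summaries per machine make every assignment with $t+1$ copies resilient to $t$ stragglers?*

If the FC may use negative coefficients, one weighted message per machine suffices for every assignment [4]. The question therefore measures the cost of non-negativity, which [1] identifies as a main difference between its condition and gradient coding [3].

### A. Our Results

Let $L(m,t,D)$ be the least number of pieces per machine with which, for every assignment and every $t$ stragglers, the FC can give every point a total weight in $[1,D]$. We call $D$ the distortion.

- For $1+\delta\le D\le t+1$, where $0<\delta<1$, and every $\varepsilon>0$,
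$$\frac{t+1}{2D}\le L(m,t,D)\le\Big(\frac{t+1}{D}\Big)^{1+\varepsilon}\Big(\frac{\log m}{\delta}\Big)^{O_\varepsilon(1)}$$
(Theorems VI.3 and VII.1). In particular, for fixed $\delta$ we have $L(m,t,1+\delta)=t^{1+o(1)}$ whenever $t\to\infty$ and $\log m=t^{o(1)}$.
- For fixed $\delta\in(0,1)$, we have $L(m,t,1+\delta)=(t\log\log m)^{\Theta(1)}$ (Theorems VI.5, VII.1 and VII.2). One summary achieves distortion $t+1$, and no number of summaries independent of $m$ achieves less.
- Spare copies help. With $2t$ copies, $O(\delta^{-3}\log m)$ summaries suffice, whatever the value of $t$ (Theorem VI.1).
- With exact solvers, these constructions give approximation factors $3(1+\delta)$ for $k$-median and $9(1+\delta)$ for $k$-means, against stragglers or Byzantines (Theorems IV.2 and V.1).
- The factor $t$ does not come from linear decoding. Any FC that obtains a constant factor from black-box coresets of fixed accuracy needs $\Omega(t)$ of them per machine (Theorem VII.3).

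| Scheme | Summaries per machine | Distortion |
|---|---|---|
| Whole local dataset | $1$ | $t+1$ |
| One piece per set of holders | $\binom{m-1}{t}$ | $1$ |
| Monotone formulas [5], [7] | $O(t^{4.3}\log m)$ on average | $1$ |
| Thm VI.3 | $t^{1+\varepsilon}\,\mathrm{polylog}\,m$ | $1+\delta$ |
| Thm VI.5 | $\mathrm{poly}(t,\log\log m)$ | $1+\delta$ |
| Every scheme (Thms VII.1, VII.2) | $\Omega(t+\log\log m)$ | $1+\delta$ |

TABLE I: Arbitrary assignments with $t+1$ copies, for fixed $\delta\in(0,1)$.

### B. Comparison with Previous Works

The constructions in [1], [2] choose the assignment and use one summary per machine. Jahani-Nezhad and Maddah-Ali [4] treat arbitrary assignments for gradient coding, with a decoder based on polynomial interpolation and hence on signed coefficients. To our knowledge, the non-negative question has not been posed.

The best bound we can extract from the literature comes from circuit complexity. In the monotone Karchmer–Wigderson game [5] for a threshold function, one player has a $(t+1)$-set, the other has a $t$-set, and they seek an element that lies only in the first. Read these sets as the holders of a point and the stragglers. Every leaf of a monotone formula then defines one piece. Boppana's extension [7] of Valiant's construction [6] gives $O(t^{4.3}m\log m)$ pieces in total. This route cannot go below order $\log m$ per machine, even for $t=1$ (see [8]). We use the slack $\delta>0$, which [1] also allows, to reduce the exponent of $t$ to the optimal value $1$ and, separately, to replace $\log m$ by a power of $\log\log m$.

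Several ingredients are classical. Theorem VII.1 adapts Khrapchenko's argument [9]; fractional forms of it appear in [10]. We use sampling tests for Hamming distance as in [11], Newman's reduction of randomness [12], and hashing at several magnitudes as in frequency estimation [13]. Reusing one seed across stages follows an idea of Saks and Zhou [14]. The types in Section VI-C are essentially the order-shattered sets of [15]. The clustering analysis follows [16] and [1].

Specially designed randomized summaries offer a different approach. Coordinated samples [17], [18] can recognize duplicates, and our lower bounds do not apply to them. We keep the model of [1], in which the summarization routine is arbitrary.

### C. Outline and Notation

Sections II and III give the model and the resilience property. Sections IV and V give the clustering algorithms. Section VI contains the constructions, and Section VII the lower bounds. Three lemmas are proved in the Appendix.

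*Notations:* We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. The coordinate-wise positive part of a vector $\mathbf x$ is $\mathbf x^+$. Throughout, $1\le t<m/2$.

## II. System Model

A dataset $P=\{\mathbf p_1,\dots,\mathbf p_n\}\subset\mathbb R^d$, with repetitions allowed, is stored on $m$ machines according to a given, publicly known assignment. The *holder set* $E_j\subseteq[m]$ consists of the machines that store $\mathbf p_j$. Every holder set has at least $r>t$ elements. By ignoring surplus copies we assume $|E_j|=r$. Except in Section VI-A, we take $r=t+1$.

An adversary chooses a set $T$ of faulty machines. By enlarging it we assume $|T|=t$. For a set $C$ of $k$ centers, let $\mathrm{cost}(P,C)=\sum_{\mathbf p\in P}d(\mathbf p,C)^z$, with $z=1$ for $k$-median and $z=2$ for $k$-means. Its minimum is $\mathrm{OPT}$. The cost of a set $Y$ with weights $g$ is written $\mathrm{cost}(Y,g,C)$.

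**Problem Statement:** Choose few pieces on each machine, without knowledge of $T$ or of the coordinates of the points, so that the pieces outside $T$ can always be combined into a nearly uniform cover of $P$.

### A. Preliminaries

**Definition II.1** (Width)**.** A function $f(x,y)$ has *width* at most $L$ if $f(x,y)=\sum_{\ell=1}^La_\ell(x)b_\ell(y)$ with $a_\ell(x)\in\{0,1\}$ and $b_\ell(y)\ge0$.

Width is subadditive and submultiplicative. It does not increase under multiplication by a non-negative constant or by a $0/1$ function of $x$. A non-negative function that depends on $x$ only through a value in $[q]$ has width at most $q$.

**Definition II.2** ($(\lambda,q)$-test)**.** Let $X,Y$ be subsets of a finite ground set. Keep each element of the ground set independently with probability $1-e^{-\lambda}$. Let $G$ indicate that the kept parts of $X$ and $Y$ are equal. Let $\hat G$ indicate that they have the same image under a uniformly random map from subsets to $[q]$. The test *passes* if $\hat G=1$.

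For every outcome of the randomness, $\hat G$ has width at most $q$ as a function of $(X,Y)$. Moreover,
$$\hat G\ge G,\qquad \Pr[\hat G\ne G]\le1/q,\qquad \Pr[G=1]=e^{-\lambda|X\triangle Y|}.\tag{1}$$
Suppose that $|X|-|Y|=\Delta\ge1$, and draw $\lambda$ from the exponential distribution with mean $1/\Delta$. Then
$$\Pr[G=1]=\frac{\Delta}{\Delta+|X\triangle Y|}=\frac{\Delta}{2|X\setminus Y|}.\tag{2}$$

## III. Data Splitting

A *splitting rule* with $L$ pieces consists of values $a_{i\ell}(E)\in\{0,1\}$ for every $r$-set $E$, every $i\in E$ and every $\ell\in[L]$. The $\ell$-th piece of machine $i$ is
$$P_{i\ell}=\{\mathbf p_j:\ i\in E_j,\ a_{i\ell}(E_j)=1\}.$$
Pieces may overlap.

**Property III.1** (Resilience with distortion $D$)**.** For every $t$-set $T$ there are recovery coefficients $b_{i\ell}(T)\ge0$, $i\notin T$, such that for every $r$-set $E$,
$$1\le\sum_{i\in E\setminus T}w_i(E,T)\le D,\qquad\text{where } w_i(E,T)=\sum_{\ell=1}^La_{i\ell}(E)\,b_{i\ell}(T).\tag{3}$$

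For $D=1+\delta$, this is the straggler resilience property of [1] for the matrix whose rows are the pieces, with all rows of a machine failing together. The coefficients can be made strictly positive, as in [1], at an arbitrarily small increase in $D$. To construct a rule, it suffices to find functions $w_i$ of width at most $L$ that satisfy (3) up to a common scaling.

*Remark 1.* One rule serves all assignments, and this uniformity costs nothing in the worst case. Suppose every $r$-set is the holder set of some point, as happens with high probability under uniformly random replication when $n$ is large. Any resilient choice of pieces then defines a rule, by picking one point for each $r$-set. Thus $L(m,t,D)$ is exactly the least $L$ in Property III.1 for $r=t+1$.

Call coefficients $\mathbf b=(b_{i\ell})\ge0$ *feasible* if, for every point, the coefficients of the pieces that contain it sum to a value in $[1,D]$. Recovery coefficients, extended by zero on $T$, are feasible. Exchanging the order of summation shows that for feasible $\mathbf b$ and every $C$,
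$$\mathrm{cost}(P,C)\le\sum_{i,\ell}b_{i\ell}\,\mathrm{cost}(P_{i\ell},C)\le D\,\mathrm{cost}(P,C).\tag{4}$$

## IV. Straggler Resilient Clustering

We run the algorithm of [1] on the pieces.

**Algorithm 1** Straggler-resilient clustering for a given assignment

1. Each machine $i$ forms its pieces by a rule with Property III.1.
2. For each piece, it sends an $\alpha$-approximate solution $Y_{i\ell}$, with every center weighted by the size of its cluster in $P_{i\ell}$.
3. The FC waits for $m-t$ machines, lets $T$ be the others, and sets $\mathbf b=\mathbf b(T)$.
4. It multiplies the weights in $Y_{i\ell}$ by $b_{i\ell}$ and forms the weighted union $(Y,g)$.
5. **Return** an $\alpha$-approximate solution $\hat C$ for $(Y,g)$.

**Lemma IV.1.** *Let $\mathbf b$ be feasible, and let the $Y_{i\ell}$ be arbitrary sets of $k$ centers, weighted by their cluster sizes. Suppose that*
$$V(\mathbf b):=\sum_{i,\ell}b_{i\ell}\,\mathrm{cost}(P_{i\ell},Y_{i\ell})\le\alpha D\,\mathrm{OPT}.$$
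*Then Steps 4 and 5 give $\mathrm{cost}(P,\hat C)\le\alpha(2+\alpha^{1/z})^zD\,\mathrm{OPT}$.*

*Proof.* Let $F(C)$ be the middle term of (4), and write $V=V(\mathbf b)$. The set $(Y,g)$ is obtained by moving every point of every weighted piece to its local center. Minkowski's inequality gives $|F(C)^{1/z}-\mathrm{cost}(Y,g,C)^{1/z}|\le V^{1/z}$. Apply this to $\hat C$ and to an optimal solution for $P$, and use (4):
$$\mathrm{cost}(P,\hat C)^{1/z}\le V^{1/z}+\alpha^{1/z}\big(V^{1/z}+(D\,\mathrm{OPT})^{1/z}\big).$$
Substituting the bound on $V$ proves the claim. □

**Theorem IV.2.** *For every assignment with $t+1$ copies and every $t$ stragglers, Algorithm 1 has approximation factor $\alpha(2+\alpha^{1/z})^zD$.*

*Proof.* Let $C^*$ be optimal for $P$. For $i\notin T$ we have $\mathrm{cost}(P_{i\ell},Y_{i\ell})\le\alpha\,\mathrm{cost}(P_{i\ell},C^*)$. By (4), $V(\mathbf b(T))\le\alpha D\,\mathrm{OPT}$, so Lemma IV.1 applies. □

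*Remark 2.* If the machines send $\epsilon$-coresets of their pieces, (4) shows that the weighted union preserves every cost within factors $1-\epsilon$ and $(1+\epsilon)D$. This also covers subspace clustering.

## V. Byzantine Resilient Clustering

Now the machines in $T$ send arbitrary centers, and $T$ is unknown. As in [1, Section V-A], the FC can access the data to evaluate the centers it receives. That paper requires a stronger property here, with equal recovery coefficients. A linear program makes it unnecessary.

**Algorithm 2** Byzantine-resilient clustering for a given assignment

1. Each honest machine forms its pieces and sends an $\alpha$-approximate solution $Y_{i\ell}$ for each. The FC replaces malformed messages by arbitrary centers.
2. The FC computes $\mathrm{cost}(P_{i\ell},Y_{i\ell})$ and the cluster sizes.
3. It finds a feasible $\mathbf b$ that minimizes $V(\mathbf b)$.
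4. **Return** the output of Steps 4 and 5 of Algorithm 1.

**Theorem V.1.** *For every assignment with $t+1$ copies and every $t$ Byzantines, Algorithm 2 has approximation factor $\alpha(2+\alpha^{1/z})^zD$.*

*Proof.* The vector $\mathbf b(T)$ is feasible and uses only honest machines. Hence $V(\mathbf b)\le V(\mathbf b(T))\le\alpha D\,\mathrm{OPT}$, and Lemma IV.1 applies. □

## VI. Construction of Splitting Rules

Randomness is used only to show that a good rule exists. Once fixed, the rule works for all $E$ and $T$ simultaneously.

### A. Direct Construction

The natural choice is $w_i(E,T)=1/|E\setminus T|$, and (2) approximates it with small width.

**Theorem VI.1.** *Let $r>t$, $\kappa=r/(r-t)$ and $\delta\in(0,1)$. There is a rule for $r$ copies with distortion $1+\delta$ and $O(\kappa^2\delta^{-3}\log m)$ pieces.*

*Proof.* Put $\Delta=r-t$, $\gamma=\delta/5$, $q=\lceil2\kappa/\gamma\rceil$ and $N=\lceil18\kappa\gamma^{-2}\ln m\rceil$. Give every machine $N$ independent tests of the kind in (2). Let $w_i(E,T)$ count the tests of machine $i$ that pass on $(E,T)$. It has width at most $Nq$.

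By (1) and (2), the mean of $\sum_{i\in E\setminus T}w_i$ lies between $\Delta N/2$ and $(1+\gamma)\Delta N/2$. By Chernoff's bound, the relative deviation from the mean exceeds $\gamma$ with probability at most $2e^{-\gamma^2\Delta N/6}\le2m^{-3r}$. There are at most $m^{2r}$ pairs $(E,T)$, so some outcome works for all of them. Its distortion after scaling is at most $(1+\gamma)^2/(1-\gamma)\le1+\delta$. □

### B. Construction with the Optimal Exponent of $t$

For $r=t+1$, the direct construction pays a factor $t$ for the hash range and another factor $t$ for the number of tests. To remove the second factor, we locate a surviving holder in $R$ stages. Each stage compares two vectors with about $t^{1/R}$ non-zero entries. It therefore needs only about $t^{1/R}$ seeds, and all stages will share the same seed.

Sharing requires care. If a stage selected one random coordinate, the input of the next stage would depend on the seed. The following lemma instead approximates an entire distribution that does not depend on the seed. It also bounds the total mass produced by a bad seed.

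For a finite set $U$ and positive integers $S,\tau$, let $\mathcal V$ consist of the vectors in $\mathbb Z_{\ge0}^U$ with at most $S$ non-zero entries and $\ell_1$ norm at most $\tau$. A pair $(\mathbf x,\mathbf y)\in\mathcal V^2$ is *live* if $\|\mathbf x\|_1>\|\mathbf y\|_1$. For a live pair, let
$$\pi(\mathbf x,\mathbf y)=\frac{(\mathbf x-\mathbf y)^+}{\|(\mathbf x-\mathbf y)^+\|_1}.$$

**Lemma VI.2.** *For $\eta\in(0,1)$, there are a number $1\le Q\le(2\eta^{-1}\log2\tau)^{O(1)}$ and a random family $\mu=(\mu_u)_{u\in U}$ of non-negative functions on $\mathcal V^2$ such that:*

1. *every $\mu_u$ has width at most $SQ$, for every outcome;*
2. *$\|\mu(\mathbf x,\mathbf y)\|_1\le Q$, for every pair and every outcome;*
3. *$\mathbb E\|\mu(\mathbf x,\mathbf y)-\pi(\mathbf x,\mathbf y)\|_1\le\eta$, for every live pair.*

The proof is in Appendices A and B.

**Theorem VI.3.** *For every integer $R\ge1$ there is a constant $c_R$ such that, for all $\delta\in(0,1)$ and all integers $1\le\theta\le t+1$,*
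$$L\big(m,t,(1+\delta)\theta\big)\le\Big(\frac{t+1}{\theta}\Big)^{1+1/R}\Big(\frac{\log m}{\delta}\Big)^{c_R}.$$

The bound in Section I-A follows by taking $\theta=\lfloor D/(1+\delta)\rfloor\ge D/4$.

*Proof.* Identify the machines with distinct binary strings of length $h=\lceil\log m\rceil$, viewed as leaves of a complete binary tree. For a set $F$ of machines, let $F(v)$ count its members below the node $v$. Put
$$K=\big((t+1)/\theta\big)^{1/R},\qquad\theta_j=\lceil\theta K^{R-j}\rceil\quad(0\le j\le R).$$
Then $\theta_0=t+1$, $\theta_R=\theta$ and $\theta_{j-1}\le2K\theta_j$.

Let $E_{j,v}$ consist of the first $\min\{\theta_j,E(v)\}$ members of $E$ below $v$, and define $T_{j,v}$ likewise. The state $(j,v)$ is *live* if $|E_{j,v}|>|T_{j,v}|$. Equivalently, $E(v)>T(v)$ and $T(v)<\theta_j$. The state $(0,\mathrm{root})$ is live.

Stage $j$ starts at a state $(j-1,v)$ and has two steps. Write $E'=E_{j-1,v}$, $T'=T_{j-1,v}$ and $\bar F(u)=\min\{F(u),\theta_j\}$.

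*a) First step.* Introduce a virtual node $*$ whose only child is $v$. For a set $F$ of machines below $v$, define $\varphi_*(F)=\bar F(v)$. For every internal node $u$ at or below $v$, with children $u0$ and $u1$, define
$$\varphi_u(F)=\bar F(u0)+\bar F(u1)-\bar F(u)=\big(\bar F(u0)+\bar F(u1)-\theta_j\big)^+.\tag{5}$$
The two expressions agree, as one checks separately for $F(u)\le\theta_j$ and $F(u)>\theta_j$. The first expression telescopes, so $\|\varphi(F)\|_1=|F|$.

For $u\ne*$, the entry $\varphi_u(F)$ vanishes unless $F(u)>\theta_j$. For $F\in\{E',T'\}$ there are at most $2K$ such nodes at each depth. Hence $\varphi(E')$ and $\varphi(T')$ have at most $S=\lfloor2Kh\rfloor+1$ non-zero entries.

The first step compares $(\varphi(E'),\varphi(T'))$ and moves to a state $(j-1,v,u)$, where $u$ is a coordinate of these vectors. If $(j-1,v)$ is live, so is the compared pair. We call the new state live if $(j-1,v)$ is live and $\varphi_u(E')>\varphi_u(T')$.

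*b) Second step.* From $(j-1,v,u)$, compare the vectors $(\bar E'(v'))_{v'}$ and $(\bar T'(v'))_{v'}$ indexed by the children $v'$ of $u$, and move to a state $(j,v')$. Here $S=2$.

Suppose $(j-1,v,u)$ is live. The compared pair is then live, by the second expression in (5), or directly if $u=*$. Also, $T'$ contains every member of $T$ below $v$. Thus $\bar E'(v')>\bar T'(v')$ implies $T(v')<\theta_j$ and $E(v')>T(v')$, which says that $(j,v')$ is live.

We now have $2R$ steps. Let $\pi_s$ be the transition matrix of step $s$ that, from a live state, chooses a coordinate according to $\pi$. It takes live states to live states. Starting from the unit mass $\iota$ at $(0,\mathrm{root})$, we obtain a probability distribution $\rho^*=\iota\pi_1\cdots\pi_{2R}$ on the live states $(R,v)$.

*c) Sharing the seed.* Let $U$ consist of the tree nodes and $*$, and pad all vectors with zeros. Let $\tau=t+1$ and $\gamma=\delta/3$. For $s=2R,\dots,1$, in this order, apply Lemma VI.2 with the value of $S$ for step $s$ and with
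$$\eta_s=\frac{\gamma}{4R\prod_{s'>s}Q_{s'}},$$
and call the resulting bound $Q_s$. By downward induction, all $Q_s$ and $1/\eta_s$ are at most $(\delta^{-1}\log m)^{O_R(1)}$.

The error $\|\mu-\pi\|_1$ lies in $[0,Q_s+1]$, and $|\mathcal V|\le(|U|\tau+1)^S$. Take $N$ independent samples of $\mu$, where $N>(Q_s+1)^2\eta_s^{-2}\ln|\mathcal V|$. By Hoeffding's inequality and a union bound, with positive probability their average error is at most $2\eta_s$ on every live pair. Fix such a list for each step, with a common length
$$N\le K(\delta^{-1}\log m)^{O_R(1)}.$$

Let $\mu_s^a$ be the matrix that uses the $a$-th sample of step $s$ as transition weights, discarding the padding coordinates. It is defined on all states, live or not, and its row sums are at most $Q_s$. Put
$$\rho=\frac1N\sum_{a=1}^N\iota\mu_1^a\cdots\mu_{2R}^a.$$
For each $a$,
$$\iota\mu_1^a\cdots\mu_{2R}^a-\rho^*=\sum_{s=1}^{2R}\iota\pi_1\cdots\pi_{s-1}(\mu_s^a-\pi_s)\mu_{s+1}^a\cdots\mu_{2R}^a.$$
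The distribution $\iota\pi_1\cdots\pi_{s-1}$ is supported on live states and does not depend on $a$. The factors after step $s$ multiply the $\ell_1$ norm by at most $\prod_{s'>s}Q_{s'}$. Taking norms and averaging over $a$ gives, for all $E$ and $T$,
$$\|\rho-\rho^*\|_1\le\sum_{s=1}^{2R}2\eta_s\prod_{s'>s}Q_{s'}=\gamma.\tag{6}$$

*d) The rule.* Define
$$w_i(E,T)=\sum_v\rho(R,v)\,\mathbb 1[i\in E_{R,v}].$$
Then $\sum_{i\in E\setminus T}w_i=\sum_v\rho(R,v)\,|E_{R,v}\setminus T|$. The last factor is always at most $\theta$, and it is at least $1$ at a live state. By (6), the sum lies in $[1-\gamma,(1+\gamma)\theta]$. After scaling, the distortion is at most $(1+\delta)\theta$.

To bound the width of $w_i$, expand $\rho$ over seeds and sequences of states. Only sequences that end at a prefix of $i$ contribute. In each stage of such a sequence, $u$ is either $*$ or a proper prefix of $i$, and $u$ determines $v'$. There are thus at most $(h+1)^R$ sequences. The width of $w_i$ is at most
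$$N(h+1)^R\prod_{j=1}^R(3Kh\,Q_{2j-1})(2Q_{2j})\le K^{R+1}(\delta^{-1}\log m)^{O_R(1)}.\qquad\square$$

### C. Construction with Doubly Logarithmic Dependence on $m$

The previous rules hash the names of machines, which have $\log m$ bits. We now hash only depths in the tree, which have $\log\log m$ bits.

Let $F$ be a set of binary strings of a common length. For $j$ smaller than that length, define the branching nodes at depth $j$ by
$$\partial_jF=\{u\in\{0,1\}^j:\ u0\text{ and }u1\text{ are both prefixes of members of }F\}.$$
A *type* is a possibly empty sequence $\sigma=(h_1>\dots>h_l)$ of such depths. Put $F_\sigma=\partial_{h_l}\cdots\partial_{h_1}F$ and $\Omega(F)=\{\sigma:F_\sigma\ne\emptyset\}$.

The set $\Omega(F)$ is closed under taking prefixes. Since $|\partial_jF|\le|F|/2$, its members have length at most $\log|F|$. A non-empty $F$ has $|F|-1$ branching nodes, so induction on $|F|$ gives
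$$|\Omega(F)|=1+\sum_j|\Omega(\partial_jF)|=1+\sum_j|\partial_jF|=|F|.\tag{7}$$
Hence $E$ has a type that $T$ lacks. Each such type points to a surviving holder, and the next lemma says that this holder can be identified with small width.

**Lemma VI.4.** *For $\gamma\in(0,1)$, there are functions $f_i(E,T)$ of width $(\gamma^{-1}t\log2h)^{O(1)}$ such that, for all $E$ and $T$,*
$$\Big|\sum_{i\in E\setminus T}f_i(E,T)-|\Omega(E)\setminus\Omega(T)|\Big|\le\gamma.$$

The proof is in Appendix C.

**Theorem VI.5.** *There is an absolute constant $c$ such that $L(m,t,1+\delta)\le(\delta^{-1}t\log\log4m)^c$ for all $\delta\in(0,1)$.*

*Proof.* Put $\gamma=\delta/6$ and $s=|\Omega(E)\setminus\Omega(T)|\in[1,t+1]$. By (7), we can apply (2) to $(\Omega(E),\Omega(T))$ with $\Delta=1$. Take $N$ independent tests with $q=\lceil4(t+1)/\gamma\rceil$, and let $\psi$ be twice the fraction that pass. Then $\psi$ has width at most $Nq$, and $|\mathbb E\psi-1/s|\le\gamma/(2t+2)$.

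There are at most $(h+1)^{(2t+1)\log(t+1)}$ possible pairs $(\Omega(E),\Omega(T))$. By Hoeffding's inequality and a union bound, some outcome with $N=(\gamma^{-1}t\log2h)^{O(1)}$ satisfies $|\psi-1/s|\le\gamma/(t+1)$ for all of them.

Set $w_i=\psi f_i$. Then $\sum_{i\in E\setminus T}w_i$ lies in $[(1-\gamma)^2,(1+\gamma)^2]$, and the ratio of these endpoints is at most $1+\delta$. □

## VII. Lower Bounds

The first two theorems hold even for weighted pieces, that is, for arbitrary real $a_{i\ell}(E)\ge0$.

### A. Dependence on the Number of Stragglers

**Theorem VII.1.** *Every rule with $L$ pieces and distortion $D$ satisfies*
$$LD\ge\frac{(t+1)(m-t)}{m}>\frac{t+1}{2}.$$

*Proof.* If $E=T\cup\{i\}$, then $i$ is the only surviving holder, so $w_i(E,T)\ge1$. It follows that $\sum_\ell\sqrt{a_{i\ell}(T\cup\{i\})\,b_{i\ell}(T)}\ge1$. Put
$$Z_{i\ell}=\Big(\sum_{E\ni i}a_{i\ell}(E)\Big)\Big(\sum_{T\not\ni i}b_{i\ell}(T)\Big).$$
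Summing over $T\not\ni i$ and using the Cauchy–Schwarz inequality twice,
$$\binom{m-1}{t}\le\sum_\ell\sqrt{Z_{i\ell}}\le\Big(L\sum_\ell Z_{i\ell}\Big)^{1/2}.$$
Summing the upper bound in (3) over all pairs gives $\sum_{i,\ell}Z_{i\ell}\le D\binom m{t+1}\binom mt$. Therefore
$$LD\ge\frac{m\binom{m-1}t^2}{\binom m{t+1}\binom mt}=\frac{(t+1)(m-t)}{m}.\qquad\square$$

### B. Dependence on the Number of Machines

**Theorem VII.2.** *For fixed $t$ and $D<t+1$, we have $L(m,t,D)\to\infty$ as $m\to\infty$. For fixed $D<2$, we have $L(m,t,D)=\Omega(\log\log m)$, uniformly in $t$.*

*Proof.* Let $1\le s\le t$ and $D<s+1$. Fix $t-s$ machines and include them in every $E$ and every $T$. This gives a rule for $s$ stragglers on the remaining $m'\ge m/2$ machines. Choose $\gamma>0$ with $(s+1)(1-\gamma)>D$.

Write $\mathbf a_i(E),\mathbf b_i(T)\in\mathbb R^L$ for the coefficient vectors. Define the seminorm $\|\mathbf v\|_i=\max_{T\not\ni i}|\langle\mathbf v,\mathbf b_i(T)\rangle|$. By (3), $\|\mathbf a_i(E)\|_i\le D$. The volume bound for nets partitions the vectors $\mathbf a_i(E)$ into at most $J=(1+4D/\gamma)^L$ numbered classes of diameter at most $\gamma$. Color $E=\{i_0<\dots<i_s\}$ by the list of class numbers of $\mathbf a_{i_0}(E),\dots,\mathbf a_{i_s}(E)$.

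Suppose that all $(s+1)$-subsets of some set $i_0<j_1<i_1<\dots<j_s<i_s$ have the same color. Take $E=\{i_0,\dots,i_s\}$ and $T=\{j_1,\dots,j_s\}$. Each $i\in E$ has the same position in $E$ as in $T\cup\{i\}$. Hence
$$w_i(E,T)\ge w_i(T\cup\{i\},T)-\gamma\ge1-\gamma.$$
The total weight then exceeds $D$, a contradiction.

For $s=t$, Ramsey's theorem now bounds $m$ in terms of $L$, $t$ and $D$. For $s=1$, we have colored the edges of $K_{m'}$ with at most $C=\lfloor J^2\rfloor$ colors and no monochromatic triangle. The classical bound $m'\le3\cdot C!$ gives $L=\Omega(\log\log m)$. □

### C. Arbitrary Decoders

**Theorem VII.3.** *Let $\epsilon=1/q$ for an integer $q\ge2$. For every $L$ there is an assignment with $t+1$ copies that has the following property. Suppose every machine sends $\epsilon$-coresets of $L$ pieces, and the pieces are chosen independently of the coordinates of the points. Then for every deterministic FC there are $t$ stragglers, a dataset on the line and valid coresets for which the $2$-median cost of the output exceeds $\frac{\epsilon(t+1)}{4L}\mathrm{OPT}$.*

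*Proof.* Assign $n_0$ points to every $(t+1)$-set $E$. At least $n_0 2^{-L(t+1)}$ of them lie in exactly the same pieces. Call these the *block* of $E$, and let $B$ be the incidence matrix of pieces and blocks.

Put $D=(t+1)/(2L)$. By Theorem VII.1, there is a set $T$ whose matrix $B'$ of surviving rows admits no $\mathbf b\ge0$ with $\mathbf 1\le B'^{\top}\mathbf b\le D\mathbf 1$. Farkas' lemma gives non-negative integer vectors $\mathbf f,\mathbf f'$ with
$$B'\mathbf f\le B'\mathbf f',\qquad\|\mathbf f\|_1>D\|\mathbf f'\|_1.$$
There are finitely many possible matrices $B$. We can therefore fix these vectors for each of them first, and then take $n_0$ sufficiently large.

In a reference dataset, place $qf'_E$ points of the block of $E$ at each of $+1$ and $-1$, and place all other points at $0$. Obtain $P^+$ by moving $f_E$ further points of each block from $0$ to $+1$. Obtain $P^-$ by moving them to $-1$ instead.

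In a surviving piece, these moves multiply the multiplicity of $\pm1$ by a factor in $[1,1+\epsilon]$, because $B'\mathbf f\le B'\mathbf f'$. They change the multiplicity of $0$ by an arbitrarily small fraction. The reference piece is therefore an $\epsilon$-coreset of the corresponding piece of both $P^+$ and $P^-$.

Given these coresets, the FC returns the same two centers for both datasets. One of $-1,0,1$ is at distance at least $1/2$ from both centers. In one of the two datasets this location holds at least $\|\mathbf f\|_1$ points, so the cost exceeds $D\|\mathbf f'\|_1/2$. Both datasets have $\mathrm{OPT}\le q\|\mathbf f'\|_1$. □

## VIII. Conclusion

Resilient clustering with black-box summaries does not require control over the data assignment. Any assignment with $t+1$ copies will do, and the product of the number of summaries and the distortion is about $t$ in the worst case.

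The constants and polylogarithmic factors in our constructions are large, and we have not optimized them. We do not know whether one rule can achieve $t^{1+o(1)}\,\mathrm{poly}(\log\log m)$ pieces. The optimal number of pieces also remains open for exact recovery ($D=1$) and for more than $t+1$ copies.

## Appendix

**Outline of Appendix.** Appendix A estimates $(\mathbf x-\mathbf y)^+$ when a bound on $\|\mathbf x-\mathbf y\|_1$ is given. Appendix B removes that assumption and normalizes the estimate, which proves Lemma VI.2. Appendix C proves Lemma VI.4.

### A. Estimating a Positive Part with Bounded Mass

Let $\mathcal V$ be as in Section VI-B, and put $J=\lfloor\log\tau\rfloor$.

**Lemma A.1.** *For every integer $M\ge2$ and real $\Lambda>0$, there is a random family $\nu=(\nu_u)_{u\in U}$ of non-negative functions on $\mathcal V^2$ such that:*

1. *every $\nu_u$ has width at most $16(J+1)M^4S$;*
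2. *$\|\nu(\mathbf x,\mathbf y)\|_1\le4(J+1)M^2\Lambda$, for every pair and every outcome;*
3. *$\mathbb E\|\nu(\mathbf x,\mathbf y)-(\mathbf x-\mathbf y)^+\|_1\le5\Lambda/M$ whenever $\|\mathbf x-\mathbf y\|_1\le\Lambda$.*

*Proof.* All random choices below are independent. Choose offsets $o_u$ uniformly from $\{0,\dots,2^J-1\}$. For $j\ge0$, put
$$x_u^j=\lfloor(x_u+o_u)/2^j\rfloor,\qquad y_u^j=\lfloor(y_u+o_u)/2^j\rfloor,\qquad c_j(u)=x_u^j-y_u^j.$$
For $j\le J$ we have $\mathbb E|c_j(u)|=|x_u-y_u|/2^j$.

A *scale* is an integer $0\le j\le J$ with $2^j\le\Lambda$. At each scale, throw the coordinates uniformly into $B_j=\lceil M\Lambda/2^j\rceil\le2M\Lambda/2^j$ buckets. For each scale and bucket, choose a uniformly random hash function from integer vectors on that bucket to $[p]$, where $p=8M^3S$.

A *guess* is a triple $(j,u,c)$, with $j$ a scale and $c$ an integer, such that
$$x_u>0,\qquad1\le c\le2M,\qquad(j=0\text{ or }c\ge M),\qquad\lfloor x_u^j/2\rfloor-\lfloor(x_u^j-c)/2\rfloor<M.\tag{8}$$
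Its *word* is the restriction of $\mathbf x^j$ to the bucket of $u$, with $c$ subtracted in coordinate $u$. Guesses and their words do not depend on $\mathbf y$. Distinct guesses with the same scale and bucket have distinct words.

A guess *fires* if both of the following hold:

- its word has the same hash as the restriction of $\mathbf y^j$ to its bucket;
- no other guess with the same scale and bucket has a word with the same hash as its own.

Let $\nu_u$ be the sum of $c2^j$ over the guesses $(j,u,c)$ that fire.

*a) Width.* For fixed $(j,u,c)$, the firing indicator is a $0/1$ function of $\mathbf x$ times an equality test between two values in $[p]$. Thus $\nu_u$ has width at most $(J+1)\cdot2M\cdot p$.

*b) Mass.* At most one guess fires per scale and bucket. The total mass is therefore at most $\sum_jB_j\cdot2M\cdot2^j\le4(J+1)M^2\Lambda$.

*c) Accuracy.* Call a guess *correct* if its word equals the restriction of $\mathbf y^j$ to its bucket. There are at most $2MS$ guesses per scale, and an incorrect one fires with probability at most $1/p$. The expected mass of incorrect guesses is at most
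$$\sum_j2MS\cdot2M2^j/p\le\Lambda/M.$$

Next let $z_u=x_u-y_u>0$. Then $c_j(u)$ counts the multiples of $2^j$ in $(y_u+o_u,\,x_u+o_u]$. It is non-increasing in $j$, and $c_j(u)\le2c_{j+1}(u)+1$. Let $j(u)$ be the least $j\ge0$ with $c_{j+1}(u)<M$, and put $c(u)=c_{j(u)}(u)\le2M-1$.

If $j(u)=0$, then $c(u)=z_u$. Otherwise $c(u)\ge M$, so $z_u>(M-1)2^{j(u)}$. In both cases $2^{j(u)}\le z_u\le\min\{\Lambda,\tau\}$. Hence $(j(u),u,c(u))$ is a guess, and
$$|c(u)2^{j(u)}-z_u|\le z_u/(M-1)\le2z_u/M.$$

Conversely, a correct guess $(j,u,c)$ has $c=c_j(u)\ge1$, so $z_u>0$. The last expression in (8) then equals $c_{j+1}(u)$, which forces $j=j(u)$. So $(j(u),u,c(u))$ is the only guess at $u$ that can be correct.

Condition on $o_u$, which determines $j=j(u)$. This guess is incorrect only if another coordinate $v$ in its bucket has $c_j(v)\ne0$. That event has probability at most $\Lambda2^{-j}/B_j\le1/M$. If the guess is correct, it fails to fire with probability at most $2MS/p\le1/M$.

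The total expected error is therefore at most
$$\frac\Lambda M+\sum_{u:\,z_u>0}z_u\Big(\frac2M+\frac1M+\frac1M\Big)\le\frac{5\Lambda}M.\qquad\square$$

### B. Proof of Lemma VI.2

Let $W=\lceil C\eta^{-1}\log2\tau\rceil$, where $C$ is a sufficiently large absolute constant. Put $\Gamma=\ln(2\tau W^2)$. Then $\Gamma\le W$ and $J+1\le W$.

Append to $\mathbf x$ one more coordinate equal to $\|\mathbf x\|_1$. Let $X$ be the set of pairs $(u,c)$ with $1\le c\le x_u$, where $u$ ranges over all coordinates, including the new one. Define $Y$ from $\mathbf y$ in the same way. For a live pair,
$$d_0:=|X\triangle Y|=\|\mathbf x-\mathbf y\|_1+\|\mathbf x\|_1-\|\mathbf y\|_1=2\|(\mathbf x-\mathbf y)^+\|_1\in[2,2\tau].$$

*a) One copy.* Draw $\lambda$ from the density $1/(\Gamma\lambda)$ on $[1/(2\tau W),\,W]$. Given $\lambda$, independently draw a $(\lambda,W^{10})$-test for $(X,Y)$ and a family $\nu$ from Lemma A.1 with $M=W^3$ and $\Lambda=W/\lambda$. Put
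$$\mu'=2\Gamma\lambda\,\hat G\,\nu.$$
Every $\mu'_u$ has width at most $16W^{23}S$. For every pair and every outcome, $\|2\Gamma\lambda\nu\|_1\le8W^9$, and hence $\|\mu'\|_1\le8W^9$.

Fix a live pair and let $Z=\Gamma\lambda d_0G$, so that $Z\pi=2\Gamma\lambda G(\mathbf x-\mathbf y)^+$. We bound $\mathbb E\|\mu'-Z\pi\|_1$ conditionally on $\lambda$. By (1), replacing $\hat G$ by $G$ costs at most $8W^9/W^{10}=8/W$. The remaining error is bounded in two cases.

- If $\lambda d_0\le W$, then $\|\mathbf x-\mathbf y\|_1\le d_0\le\Lambda$. By Lemma A.1, the error is at most $2\Gamma\lambda\cdot5\Lambda/M\le10/W$.
- If $\lambda d_0>W$, then $G=1$ with probability $e^{-\lambda d_0}$. The error is at most $e^{-\lambda d_0}(8W^9+\Gamma\lambda d_0)\le e^{-W}(8W^9+W^2)\le10/W$.

Thus $\mathbb E\|\mu'-Z\pi\|_1\le18/W$. Integrating over the range of $\lambda$,
$$\mathbb EZ=\int d_0e^{-\lambda d_0}\,d\lambda=e^{-d_0/(2\tau W)}-e^{-Wd_0}\in[1-2/W,\,1],$$
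$$\mathbb EZ^2=\Gamma\int\lambda d_0^2e^{-\lambda d_0}\,d\lambda\le\Gamma\le W.$$

*b) Averaging.* Let $\mu$ be the average of $W^3$ independent copies of $\mu'$, and let $\bar Z$ be the average of the corresponding values of $Z$. Then
$$\mathbb E|\bar Z-1|\le2/W+\sqrt{W/W^3}=3/W.$$
Hence $\mathbb E\|\mu-\pi\|_1\le21/W\le\eta$. The bounds on width and mass hold with $Q=16W^{26}$. □

### C. Proof of Lemma VI.4

Write $i|_j$ for the prefix of length $j$ of the string $i$.

*a) From a type to a surviving holder.* Let $\sigma\in\Omega(E)\setminus\Omega(T)$. Let $\beta=(h_1,\dots,h_l)$ be its shortest prefix outside $\Omega(T)$. Since $T\ne\emptyset$, we have $l\ge1$, and $\beta^-=(h_1,\dots,h_{l-1})$ lies in $\Omega(T)$. For $0\le j\le l$, write $E^j=E_{(h_1,\dots,h_j)}$ and $T^j=T_{(h_1,\dots,h_j)}$. Thus $E^l\ne\emptyset$, $T^l=\emptyset$ and $T^{l-1}\ne\emptyset$.

Let $u_l$ be the lexicographically least member of $E^l$. Given $u_j\in E^j\setminus T^j$ with $j\ge1$, put $c_j=1$ if $u_j0$ is a prefix of a member of $T^{j-1}$, and $c_j=0$ otherwise. Since $u_j\notin T^j$, no member of $T^{j-1}$ has the prefix $u_jc_j$. Since $u_j\in E^j$, some member of $E^{j-1}$ has this prefix. Let $u_{j-1}$ be the least one. Then $u_{j-1}\in E^{j-1}\setminus T^{j-1}$.

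This descent ends at a machine $u_0\in E\setminus T$. Let $n_i(E,T)$ count the types $\sigma$ whose descent ends at $i$. Then
$$\sum_{i\in E\setminus T}n_i(E,T)=|\Omega(E)\setminus\Omega(T)|.$$
It suffices to approximate every $n_i$ within $\gamma/(t+1)$ by a function of small width.

*b) Recognizing the end of the descent.* If the descent ends at $i$, then every $u_jc_j$ is a prefix of $i$. Consequently, it ends at $i$ if and only if the following conditions hold.

- **(A)** The descent ends at $i$ when each $c_j$ is instead set to bit $h_j+1$ of $i$.
- **(B$_j$)**, for $1\le j\le l$: bit $h_j+1$ of $i$ equals $1$ exactly when $(i|_{h_j})0$ is a prefix of a member of $T^{j-1}$.

For the converse direction, (A) shows that the modified descent has $u_j=i|_{h_j}$. The conditions (B$_j$) then show, for $j=l,\dots,1$, that the original descent makes the same choices.

For fixed $i$, condition (A) depends only on $E$ and $\beta$. The conditions (B$_j$) with $j<l$ depend only on $T$ and $\beta^-$.

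To handle (B$_l$), let $\lambda(\beta^-)$ be the greatest length of a common prefix of $i$ and a member of $T^{l-1}$. It also depends only on $T$ and $\beta^-$.

- If bit $h_l+1$ of $i$ is $0$, then (B$_l$) says that $\lambda(\beta^-)\le h_l$.
- If that bit is $1$, then (B$_l$) says that some member of $T^{l-1}$ has a longest common prefix with $i$ of length exactly $h_l$. No other member can then have a longer one, since $i|_{h_l}$ would belong to $T^l=\emptyset$. So (B$_l$) is equivalent to $\lambda(\beta^-)=h_l$.

In both cases (B$_l$) says that $\lambda(\beta^-)$ lies in an interval $I(\beta)$, equal to $\{0,\dots,h_l\}$ or $\{h_l\}$. This interval is a disjoint union of dyadic intervals, with at most one of each length $2^a$, $0\le a\le\log h$.

*c) Reduction to short strings.* We can now write $n_i$ as a sum of $O(t\log2t\,\log2h)$ indicators. They are indexed by the position of $\sigma$ in a fixed ordering of $\Omega(E)$, by $l$, and by $a$.

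For given indices, let $\beta$ be the prefix of $\sigma$ of length $l$. The set $E$ alone determines whether this prefix exists, whether (A) holds, and whether the decomposition of $I(\beta)$ has a part $[\omega2^a,(\omega+1)2^a)$. If any of these fails, the indicator is $0$. Otherwise it equals
$$\mathbb 1[\beta\notin\Omega(T)]\cdot\mathbb 1[(\beta^-,\omega)\in\mathcal B].\tag{9}$$
Here $\mathcal B$ consists of the pairs $(\sigma',\lfloor\lambda(\sigma')/2^a\rfloor)$ over all $\sigma'\in\Omega(T)$ of length $l-1$ that satisfy (B$_j$) for $j<l$. If $\sigma\in\Omega(T)$, all these indicators vanish. If $\sigma\notin\Omega(T)$, only its shortest prefix outside $\Omega(T)$ can contribute, and it contributes $1$ exactly when the descent ends at $i$.

In (9), two objects determined by $E$ are compared with two lists of at most $t$ objects determined by $T$. Encode these objects injectively by bit strings of a common length $B=O(\log2t\,\log2h)$. Regard each string as the coefficients of a polynomial over a prime field $\mathbb F_p$. Replace every string by its value at $\xi\in\mathbb F_p$, and average the resulting indicator over $\xi$.

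The average has width at most $p^3$. Distinct strings agree at fewer than $B$ values of $\xi$, so it differs from (9) by at most $2tB/p$. Let $f_i$ be the sum of these averages. A suitable prime $p=(\gamma^{-1}t\log2h)^{O(1)}$ gives $|f_i-n_i|\le\gamma/(t+1)$ and the stated width. □
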